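# Gauge-Fixed Tensor Network Moral Graph Recovery Without a Rerouting Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the moral graph of a causal DAG can be read from the bonds of a nuclear-norm-regularized fully connected tensor network (FCTN), with no assumption on how the network routes dependence. Troyano Olivas et al. (2026) stated such a theorem for optimal zero-error networks under a no-implicit-rerouting assumption. We show that those networks exist only for product distributions, and that no penalty invariant under orthogonal changes of the physical basis can repair the method. We then give the local tensors copy legs and add two gauge-fixing terms. For every positive faithful distribution and every sufficiently small regularization parameter, **every stationary point** that is no worse than an explicit fully connected fit has effective graph exactly equal to the moral graph. This covers all global minimizers and the limit of gradient flow, at nonzero reconstruction error and with noisy input. A variant that fits conditional distributions also removes positivity. For bounded degree and alphabet size, it succeeds with $O(\gamma^{-1}\log m)$ samples, where $m$ is the number of variables and $\gamma$ the weakest edge strength. This order is optimal.

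## 1 Introduction

The moral graph of a causal DAG joins each variable to its parents, its children, and the other parents of its children. Under faithfulness it is determined by the observational distribution, and learning it is a common first stage of causal discovery.

Two lines of work bear on this problem. *Neighborhood methods* find the neighbors of each variable by combinatorial search (Bresler et al., 2013; Hamilton et al., 2017) or by regression (Ravikumar et al., 2010; Klivans and Meka, 2017). They need only logarithmically many samples under quantitative nondegeneracy conditions. Leonardi et al. (2019) prove consistency of a search over neighborhoods without positivity. *Tensor network methods* start from a complete network and let a penalty delete bonds. Zheng et al. (2024) do this for tensor compression and prove convergence to a critical point.

The closest work is that of Troyano Olivas et al. (2026), who proposed recovering the moral graph by penalizing the nuclear norm of each bond's deviation from the all-ones matrix. Their main theorem says that every optimal FCTN with zero error has the moral graph as its effective graph. It assumes faithfulness, positivity, and that no local tensor implicitly reroutes dependence between other sites. At positive error they obtain one of the two inclusions. We know of no other moral graph recovery theorem for tensor networks.

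In this work we remove the rerouting assumption, the zero-error requirement, and the need for global optimality. The method has to change for this to be possible. Every stationary point of the original objective with nonzero output has an *empty* effective graph (Proposition 4). Weight decay, small bond dimensions and Tucker-rank constraints cannot yield a general recovery theorem either (Theorem 5). We keep the squared reconstruction error, the all-ones baseline, the variational nuclear norm and the definition of the effective graph, and add three ingredients:

- **Copy legs.** Each site sends only its own value along its bonds, while applying an arbitrary tensor to what it receives. Every distribution remains representable.
- **Reciprocity.** A site could still compute an interaction between two of its neighbors. We treat this as a gauge freedom and fix it with a penalty that shares each interaction equally among its variables.
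- **A bond gauge term.** A site pays for reading a bond that is not fully open. This stops the optimizer from shrinking bonds while inflating local tensors.

Our main result (Theorem 10) gives equality of the effective and moral graphs at every stationary point below an explicit objective level. The input may be perturbed by an amount proportional to the square root of the smallest conditional mutual information of an edge. Theorem 11 removes positivity and gives the optimal order of sample complexity for a conditional version of the objective. Implicit rerouting, non-convexity and sample complexity were all left open by Troyano Olivas et al.

Sections 2–4 set out the problem, the ansatz and the objective. Sections 5 and 6 contain the lemmas and the two impossibility results. Section 7 proves exact recovery, and Section 8 treats samples. Sections 9 and 10 discuss the results.

## 2 Problem Statement

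Let $X_1,\dots,X_m$, with $m\ge2$, have joint distribution $p$ on $\mathcal X=\prod_i[d_i]$, where $2\le d_i\le d$. Suppose $p$ is faithful to a DAG $G$ with moral graph $G^m$, and let $M_i$ be the set of neighbors of $i$ in $G^m$.

We are given either a distribution $\hat p$ close to $p$, possibly $p$ itself, or independent samples from $p$. We seek a smooth objective over FCTNs whose solutions have nonzero bond corrections on precisely the edges of $G^m$.

## 3 Definitions

### 3.1 Norms and Interactions

For $f:\mathcal X\to\mathbb R$, put $\|f\|_2^2=\sum_xf(x)^2$ and $\|f\|^2=\|f\|_2^2/|\mathcal X|$. For a tuple $g=(g_i)$, put $\|g\|^2=\sum_i\|g_i\|^2$. Logarithms are natural, and $J$ denotes an all-ones matrix.

The $d_j\times d_j$ matrices $\Pi_j=J/d_j$ and $H_j=I-\Pi_j$ act on coordinate $j$ of a function. Thus $H_jf=0$ if and only if $f$ does not depend on $x_j$. The *interactions*
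$$f_S=\prod_{j\in S}H_j\prod_{j\notin S}\Pi_j\,f,\qquad S\subseteq[m],$$
are orthogonal and sum to $f$. When working at a site $i$, we leave coordinate $i$ untouched and use the orthogonal decomposition
$$f=\sum_{S\subseteq[m]\setminus\{i\}}f^S,\qquad f^S=f_S+f_{S\cup\{i\}}.$$

### 3.2 Bond Matrices and the Effective Graph

Following Troyano Olivas et al. (2026), an FCTN is a contraction
$$TN(x)=\sum_\alpha\prod_iN^{[i]}\bigl(x_i,(\alpha_{ij})_{j\ne i}\bigr)\prod_{i<j}B_{ij}(\alpha_{ij},\alpha_{ji}),\qquad B_{ij}=J+C_{ij}.\tag{1}$$
Its **effective graph** $G_{\rm eff}$ has an edge $\{i,j\}$ whenever $C_{ij}\ne0$.

### 3.3 The Copy Ansatz

Each site $i$ has an arbitrary *core* $N_i:\mathcal X\to\mathbb R$. Each ordered pair $i\ne j$ has a *channel*
$$A_{ij}=U_{ij}V_{ij}^\top,\qquad U_{ij},V_{ij}\in\mathbb R^{d_j\times(d_j-1)},$$
where the columns of $U_{ij}$ and $V_{ij}$ sum to zero. Thus $A_{ij}=H_jA_{ij}H_j$. The parameters $\theta=(N_i,U_{ij},V_{ij})$ range over a Euclidean space. The *local factors* and the output are
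$$\psi_i=\prod_{j\ne i}(\Pi_j+A_{ij})\,N_i,\qquad TN(x)=\prod_i\psi_i(x),\tag{2}$$
with $A_{ij}$ acting on coordinate $j$.

This is an FCTN with bond dimensions $d_id_j$. To see this, take $\alpha_{ij}=(a_{ij},b_{ij})\in[d_j]\times[d_i]$ in (1), and set
$$N^{[i]}=N_i\bigl(x_i,(a_{ij})_{j\ne i}\bigr)\prod_{j\ne i}\frac{\mathbf 1\{b_{ij}=x_i\}}{d_j},$$
$$B_{ij}=d_id_j\,(\Pi_j+A_{ij})(b_{ji},a_{ij})\,(\Pi_i+A_{ji})(b_{ij},a_{ji}).$$
Summing $B_{ij}$ over $a_{ji}$ or over $a_{ij}$ recovers each channel. Hence
$$C_{ij}=0\iff A_{ij}=0\text{ and }A_{ji}=0.\tag{3}$$

A channel is *closed* when $A_{ij}=0$ and *fully open* when $A_{ij}=H_j$. If all channels are fully open, then $\psi_i=N_i$, so every tensor is representable. Copy tensors are a standard device; see Biamonte et al. (2011) and Glasser et al. (2018).

## 4 Objective Function

Define
$$P_{ij}=\tfrac12\bigl(\|U_{ij}\|_F^2+\|V_{ij}\|_F^2\bigr),\qquad e_{ij}=\|A_{ij}-H_j\|_F,\qquad \nu_{ij}=\|H_jN_i\|.$$
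We have $P_{ij}\ge\|A_{ij}\|_*$, with equality for a balanced factorization (Recht et al., 2010). The **nuclear-norm penalty** is $P=\sum_{i\ne j}P_{ij}$.

The number $\nu_{ij}$ measures how much core $i$ reads channel $j$. The **bond gauge term** is $\Gamma=\sum_i\Gamma_i$, where
$$\Gamma_i=\sum_{j\ne i}e_{ij}^2\nu_{ij}^2=\sum_Sw_{iS}\|N_i^S\|^2,\qquad w_{iS}=\sum_{j\in S}e_{ij}^2.\tag{4}$$

The **reciprocity term** of a tuple $g$, whose members have uniform means $\bar g_i$, is
$$R(g)=\sum_{i<j}\Bigl(\|H_jg_i-H_ig_j\|^2+(\bar g_i-\bar g_j)^2\Bigr).$$
It asks that the influence of $j$ on site $i$ equal the influence of $i$ on site $j$.

**Definition (Objective Function).** For $\beta>0$, on the open set where all local factors are positive, let
$$F(\theta)=L(\psi)+\Gamma(\theta)+\beta P(\theta),\qquad L(\psi)=\Bigl\|\hat p-\prod_i\psi_i\Bigr\|_2^2+R(\log\psi).\tag{5}$$

Neither $R$ nor $\Gamma$ involves the data or the graph. To define a starting point, put
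$$\Phi_if=\frac{f_\emptyset}{m}+\sum_{S\ni i}\frac{f_S}{|S|}.$$
For positive $\hat p$, the **fully connected fit** $\theta_0$ has $N_i=\exp(\Phi_i\log\hat p)$ and $U_{ij}=V_{ij}$, with columns forming an orthonormal basis of the range of $H_j$. All its channels are fully open. By Lemma 1 below,
$$F(\theta_0)=\beta P_0,\qquad P_0=(m-1)\sum_j(d_j-1).\tag{6}$$

## 5 Theoretical Framework

**Assumption 1 (Faithfulness).** The conditional independences of $p$ are exactly the d-separations of $G$.

**Assumption 2 (Positivity).** There is $\rho>0$ with $p(x)\ge\rho$ for all $x$.

Write $I_{ij}$ for the mutual information of $X_i$ and $X_j$ given all other variables. We use two standard consequences of Assumption 1 (Lauritzen, 1996). First, $I_{ij}>0$ if and only if $j\in M_i$. Second, $X_i$ is independent of the remaining variables given $X_{M_i}$. Fix $\delta\in(0,1]$ such that $I_{ij}\ge\delta$ on every moral edge.

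In Sections 5–7, put $\Lambda=(md)^m/\rho$. The letter $K$ denotes a number $\Lambda^c$, where $c$ is an absolute constant that may change between occurrences.

### 5.1 Basic Lemmas

The operator $\Phi=(\Phi_i)$ divides interactions as the Shapley value does. The first lemma is a quantitative analogue of Myerson's (1980) characterization of that value by balanced contributions.

**Lemma 1 (Reciprocity Forces Equal Shares).** For every $f$, we have $\sum_i\Phi_if=f$ and $R(\Phi f)=0$. For every tuple $g$,
$$\|g\|^2\le2\Bigl\|\sum_ig_i\Bigr\|^2+2mR(g).$$

*Proof.* The first identity is immediate. The second holds because $H_j\Phi_if=\sum_{S\ni i,j}f_S/|S|$ is symmetric in $i,j$, and all $\Phi_if$ have the same mean.

By orthogonality, it suffices to prove the inequality for each interaction $u_i=(g_i)_S$. If $|S|=k\ge1$, its contribution to $R$ is
$$R_S=\sum_{\{i,j\}\subseteq S}\|u_i-u_j\|^2+k\sum_{i\notin S}\|u_i\|^2.$$
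We have
$$k\sum_{i\in S}\|u_i\|^2=\Bigl\|\sum_{i\in S}u_i\Bigr\|^2+\sum_{\{i,j\}\subseteq S}\|u_i-u_j\|^2$$
and
$$\Bigl\|\sum_{i\in S}u_i\Bigr\|^2\le2\Bigl\|\sum_iu_i\Bigr\|^2+2(m-k)\sum_{i\notin S}\|u_i\|^2.$$
Together these give $\sum_i\|u_i\|^2\le2\|\sum_iu_i\|^2+2mR_S$. For $S=\emptyset$, apply the displayed identity to all $m$ indices. ∎

In particular, the only positive factorization of $p$ with $R(\log\psi)=0$ is
$$\psi_i^*=\exp(\Phi_i\log p).$$

**Lemma 2 (Equal Shares Depend on Exactly the Moral Neighbors).** We have $\rho^2\le\psi_i^*\le1/\rho$. For $j\ne i$,
$$H_j\psi_i^*=0\quad\text{if }j\notin M_i,\qquad\|H_j\psi_i^*\|^2\ge\frac{2\rho^5\delta}{m^2}\quad\text{if }j\in M_i.$$

*Proof.* Let $f=\log p$, which takes values in $[\log\rho,0]$. Checking on each interaction gives
$$\Phi_if=\frac{f_\emptyset}m+\int_0^1\prod_{k\ne i}(\Pi_k+tH_k)\,H_if\,dt.$$
Each $\Pi_k+tH_k$ is a stochastic matrix, and $\|H_if\|_\infty\le\log(1/\rho)$. This proves the bounds on $\psi_i^*$.

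Put $u=H_iH_jf$. The formula for $H_j\Phi_if$ gives
$$\|u\|/m\le\|H_j\log\psi_i^*\|\le\|u\|.$$
A positive distribution $q$ makes $X_i$ and $X_j$ independent given the rest if and only if $H_iH_j\log q=0$. So $u=0$ when $j\notin M_i$, and then $\psi_i^*$ does not depend on $x_j$.

Now let $j\in M_i$. The distribution $q\propto pe^{-u}$ has this conditional independence, and $I_{ij}$ is the least divergence from $p$ to such a distribution. By Hoeffding's lemma,
$$\delta\le\mathrm{KL}(p\|q)=\log\mathbb E_p\,e^{-(u-\mathbb E_pu)}\le\tfrac12\|u\|_\infty^2\le\frac{\|u\|^2}{2\rho},$$
where the last step uses $|\mathcal X|\le1/\rho$. Finally, $\|H_jg\|^2$ is half the mean squared change in $g$ when $x_j$ is resampled uniformly. Since $\psi_i^*\ge\rho^2$, this gives $\|H_j\psi_i^*\|\ge\rho^2\|H_j\log\psi_i^*\|$. ∎

### 5.2 Curvature of the Loss

Write $z=\|\hat p-p\|_2$ and $h=\psi-\psi^*$. Let $DL[k]$ be the derivative of $L$ at $\psi$ in the direction $k$.

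**Lemma 3 (Curvature).** There is $K_0=\Lambda^{O(1)}$ such that, whenever $z^2+L(\psi)\le1/K_0$:

1. $\|h\|^2\le K(z^2+L(\psi))$ and $\|\prod_i\psi_i-p\|_2\le K\|h\|$;
2. $\rho^2/3\le\psi_i\le3/\rho$ for all $i$;
3. $|DL[k]|\le K(\|h\|+z)\|k\|$ for all $k$;
4. $DL[h]\ge\|h\|^2/K-Kz^2$.

*Proof.* Put $T=\prod_i\psi_i$, $v_i=\log(\psi_i/\psi_i^*)$ and $s=\sum_iv_i=\log(T/p)$. For large $K_0$ we have $\|T-p\|_\infty\le z+\sqrt L\le\rho/2$. Hence $\|s\|\le2(z+\sqrt L)/\rho$.

The form $R$ is a sum of squares of linear forms that vanish at $\log\psi^*$, so $R(v)=R(\log\psi)\le L$. Lemma 1 now gives $\|v\|^2\le K(z^2+L)$. After enlarging $K_0$, we have $\sum_i\|v_i\|_\infty\le1$. Since $h_i=\psi_i^*(e^{v_i}-1)$, the norms $\|h\|$ and $\|v\|$ agree within a factor $K$. Parts 1 and 2 follow, using $T=pe^s$.

Let $\zeta_i=k_i/\psi_i$, and let $R(\cdot,\cdot)$ be the bilinear form of $R$. Then
$$DL[k]=2\sum_x(T-\hat p)\,T\sum_i\zeta_i+2R(v,\zeta),$$
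which gives part 3. For $k=h$, we have $\zeta_i=1-e^{-v_i}=v_i+O(v_i^2)$. Expanding $T=pe^s$ yields
$$DL[h]\ge2\sum_xp^2s^2+2R(v)-K\|v\|^3-Kz\|v\|.$$
By Lemma 1, the first two terms sum to at least $\|v\|^2/K$. Enlarging $K_0$ absorbs the cubic term, and Young's inequality handles the last term. ∎

## 6 Tensor Network Properties

We first explain why the original method must be modified, and then record two estimates for the copy ansatz.

### 6.1 Gauge Collapse

The objective of Troyano Olivas et al. (2026) uses the general network (1), with $C_{ij}=U_{ij}V_{ij}^\top$ and unconstrained factors:
$$F_{\rm old}=\|p-TN\|_2^2+\frac\beta2\sum_{i<j}\bigl(\|U_{ij}\|_F^2+\|V_{ij}\|_F^2\bigr).$$

**Proposition 4 (Gauge Collapse).** Let $\beta>0$, with arbitrary bond dimensions.

1. Under any constraint on the local tensors, a minimizer of $F_{\rm old}$ with zero error exists only if $p$ is a product distribution.
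2. With unconstrained local tensors, every stationary point of $F_{\rm old}$ with $TN\ne0$ has empty effective graph.

*Proof.* At zero error, the gradient of the squared error vanishes. Stationarity in the bond factors then forces $U_{ij}=V_{ij}=0$, so the contraction is a product. This proves part 1.

For part 2, fix a bond $J+UV^\top$ of dimension $r$, and let $H=I-J/r$. Since
$$(I+sH)(J+UV^\top)=J+(I+sH)UV^\top,$$
we may replace $U$ by $(I+sH)U$ and undo the change on the adjacent local tensor. The output stays fixed, and the derivative of the objective at $s=0$ is $\beta\|HU\|_F^2$. Hence $HU=0$, and likewise $HV=0$.

It follows that $UV^\top=cJ$ for a scalar $c$, and $c\ne-1$ because $TN\ne0$. Multiply $U$ and $V$ by $1+s$, and multiply one local tensor by $(1+c)/(1+(1+s)^2c)$. The output is again fixed, and the derivative is $\beta(\|U\|_F^2+\|V\|_F^2)$. Thus $U=V=0$. ∎

The hypothesis of the earlier exact recovery theorem therefore cannot hold when $G$ has an edge.

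### 6.2 The Physical Basis Is Needed

Call a penalty $\Omega$ on the parameters of (1) *basis-blind* if it does not depend on $p$ and is unchanged when orthogonal matrices act on the physical legs of the local tensors. We allow the value $+\infty$, so constraints are included. Examples are arbitrary bond penalties, weight decay, bounds on bond dimensions or Tucker ranks, and sums of these.

**Theorem 5 (Basis-Blind Penalties Fail).** For every $m\ge3$, there are positive distributions $p$ and $p'$ on $[4]^m$, faithful to a directed path and to a complete DAG respectively, with the following property. For every basis-blind $\Omega$, the minimizers of $\|p-TN\|_2^2+\Omega$ and of $\|p'-TN\|_2^2+\Omega$ have the same set of effective graphs.

*Proof.* Let $u_t=(1,1,-1,-1)\cos t+(1,-1,1,-1)\sin t$, and define
$$Q(a)=\begin{pmatrix}1&u_t(a)\\u_t(a)&1\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&1/2\end{pmatrix},$$
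$$p_t(x)=4^{-m}\bigl[Q(x_1)DQ(x_2)D\cdots DQ(x_m)\bigr]_{11}.$$
The average of $Q(a)$ is $I$, so $p_t$ sums to one. At $t=0$,
$$p_0(x)=4^{-m}\prod_{k<m}\bigl(1+\tfrac12u_0(x_k)u_0(x_{k+1})\bigr)$$
is a positive Markov chain. So $p_t$ is positive for small $t$.

Let $O_t$ be a rotation that fixes the all-ones vector and sends $u_0$ to $u_t$. Then $p_t=O_t^{\otimes m}p_0$. Applying $O_t$ to every physical leg is thus a bijection between the two minimization problems. It preserves objective values and all bond matrices.

It remains to check faithfulness. Fix $i<j$, a set $Z$ of other indices, and values $x_Z$. Marginalizing a variable replaces its matrix $Q$ by a multiple of $I$. The resulting table in $(x_i,x_j)$ is therefore proportional to $a^\top Q(x_i)YQ(x_j)b$, where $a$, $Y$ and $b$ are the left, middle and right products, with $I$ at each marginalized site. It has rank two exactly when
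$$(a_1^2-a_2^2)\,\det Y\,(b_1^2-b_2^2)\ne0.$$
At $t=0$, induction along the products gives $a_1>0$ and $|a_2|\le a_1/2$, and the same for $b$. The outer factors are therefore nonzero for all small $t$. Moreover,
$$\det Y=2^{-(j-i)}\prod_{k\in Z,\ i<k<j}\bigl(1-u_t(x_k)^2\bigr),\qquad1-u_t(x_k)^2=\pm\sin2t.$$
Under $p_0$, the pair is conditionally independent exactly when $Z$ contains an index between $i$ and $j$. For small $t>0$, it never is. Two sets are d-connected exactly when some pair of their elements is, so $p=p_0$ and $p'=p_t$ are faithful as claimed. ∎

Both distributions have representations of bond dimension $2<d$. So the obstruction persists under the condition $r_{\max}<d$ suggested by Troyano Olivas et al. Copy legs avoid it because they single out the physical basis.

### 6.3 Channel Bounds

For the copy ansatz, (2) gives
$$\psi_i^S=\prod_{j\in S}A_{ij}\,N_i^S.\tag{7}$$
If $e_{ij}\le1/2$, then $A_{ij}$ is invertible on the range of $H_j$. We write $A_{ij}^{-1}$ for this inverse, whose operator norm is at most $2$.

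**Lemma 6 (Channel Bounds).** For all parameters,
$$\|H_j\psi_i\|\le\nu_{ij}P_{ij}\prod_{k\ne i,j}(1+P_{ik}),\tag{8}$$
$$\|N_i^S\|^2\le4w_{iS}\|N_i^S\|^2+4^{|S|}\|\psi_i^S\|^2.\tag{9}$$

*Proof.* We have $H_j\psi_i=A_{ij}\prod_{k\ne i,j}(\Pi_k+A_{ik})H_jN_i$ and $\|A_{ik}\|_{\rm op}\le P_{ik}$, which give (8). If $w_{iS}\ge1/4$, then (9) is trivial. Otherwise $e_{ij}<1/2$ for every $j\in S$, and we invert (7). ∎

## 7 Exact Recovery (Nonzero Error)

Throughout this section, Assumptions 1 and 2 hold, and $\beta>0$ satisfies
$$\frac{\|\hat p-p\|_2^2}{\eta}\le\beta\le\eta\,\delta,\qquad\eta=\Lambda^{-c_0}.\tag{10}$$
No constant $K$ below depends on $c_0$. We take the absolute constant $c_0$ large enough for the finitely many smallness requirements on $K\eta$ that occur. In particular $z\le\eta<\rho$, so $\hat p$ is positive and $\theta_0$ is defined.

Let $\Theta_0=\{\theta:F(\theta)\le F(\theta_0)\}$. By (6), on this set $L+\Gamma\le K\beta$ and $P\le P_0$. Hence Lemma 3 applies. The inequality of arithmetic and geometric means gives $\prod_{k\ne i}(1+P_{ik})\le(md)^m$, so (8) becomes
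$$\|H_j\psi_i\|\le KP_{ij}\nu_{ij}.\tag{11}$$

### 7.1 Lower Bound: Moral Channels Are Open

**Theorem 7 (Lower Bound).** If $\theta\in\Theta_0$ and $j\in M_i$, then
$$e_{ij}^2\le K\Gamma/\delta\le K\eta\le1/4.$$
In particular, $A_{ij}\ne0$.

*Proof.* Lemma 3 gives $\|h\|^2\le K\beta\le K\eta\delta$. By Lemma 2,
$$\|H_j\psi_i\|\ge\|H_j\psi_i^*\|-\|h\|\ge\sqrt\delta/K.$$
Now (11) and $P_{ij}\le P_0$ give $\nu_{ij}^2\ge\delta/K$. The bound follows from $e_{ij}^2\nu_{ij}^2\le\Gamma$. A closed channel would have $e_{ij}=\|H_j\|_F\ge1$. ∎

### 7.2 Upper Bound: Non-Moral Channels Are Closed

Membership in $\Theta_0$ gives only $\|h\|^2+\Gamma\le K\beta$. To show that the penalty closes the remaining channels, we need a bound much smaller than $\beta$. Stationarity supplies it.

**Lemma 8 (Error at Stationary Points).** If $\theta\in\Theta_0$ is stationary, then
$$\|h\|^2+\Gamma\le K\bigl(z^2+\beta^2/\delta\bigr)\le K\eta\beta.$$

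*Proof.* We differentiate along a curve that opens the moral channels further while moving $\psi$ toward $\psi^*$.

For $j\in M_i$, Theorem 7 allows us to set
$$A_{ij}(s)=A_{ij}+s(H_j-A_{ij}),\qquad U_{ij}(s)=A_{ij}(s)A_{ij}^{-1}U_{ij}.$$
Keep all $V_{ij}$ and all non-moral channels fixed. Define
$$Y_i^S=\begin{cases}\prod_{j\in S}A_{ij}^{-1}\,h_i^S,&S\subseteq M_i,\\N_i^S,&S\not\subseteq M_i,\end{cases}$$
$$N_i^S(s)=\prod_{j\in S\cap M_i}\bigl(A_{ij}(s)^{-1}A_{ij}\bigr)\,\bigl(N_i^S-sY_i^S\bigr).$$
For $S\not\subseteq M_i$, Lemma 2 gives $\psi_i^S=h_i^S$. Hence (7) shows that $\psi(s)=\psi-sh$. Primes below denote derivatives at $s=0$.

*The loss.* By Lemma 3, $L'\le-\|h\|^2/K+Kz^2$.

*The nuclear-norm penalty.* For $j\in M_i$, we have $|P_{ij}'|\le2e_{ij}\|U_{ij}\|_F^2$. Theorem 7 gives $|P'|\le K\sqrt{\Gamma/\delta}$.

*The gauge term.* The derivative of $A_{ij}(s)^{-1}A_{ij}$ is $-A_{ij}^{-1}(H_j-A_{ij})$, whose norm is at most $2e_{ij}$. Therefore
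$$\|(N_i^S)'+Y_i^S\|\le K\sqrt\eta\,\|N_i^S\|.$$
If $S\not\subseteq M_i$, then $w_{iS}'\le0$ and $Y_i^S=N_i^S$, so
$$\bigl(w_{iS}\|N_i^S\|^2\bigr)'\le-w_{iS}\|N_i^S\|^2.$$
If $S\subseteq M_i$, then $w_{iS}'=-2w_{iS}$, $w_{iS}\le K\eta$ and $\|Y_i^S\|\le2^m\|h_i^S\|$. Thus
$$\begin{aligned}\bigl(w_{iS}\|N_i^S\|^2\bigr)'&\le(-2+K\sqrt\eta)\,w_{iS}\|N_i^S\|^2+Kw_{iS}\|N_i^S\|\|h_i^S\|\\&\le-w_{iS}\|N_i^S\|^2+K\eta\|h_i^S\|^2.\end{aligned}$$
Summing gives $\Gamma'\le-\Gamma+K\eta\|h\|^2$.

Since $F'=0$, we obtain
$$\|h\|^2/K+\Gamma\le Kz^2+K\eta\|h\|^2+K\beta\sqrt{\Gamma/\delta}.$$
The middle term on the right is absorbed on the left. The last term is at most $\Gamma/2+K\beta^2/\delta$. This proves the first inequality, and (10) gives the second. ∎

**Theorem 9 (Upper Bound).** If $\theta\in\Theta_0$ is stationary and $j\notin M_i\cup\{i\}$, then $U_{ij}=V_{ij}=0$.

*Proof.* Here $H_j\psi_i=H_jh_i$. Summing (9) over $S\ni j$ and using Lemma 8 gives
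$$\nu_{ij}^2\le4\Gamma+4^m\|h\|^2\le K\eta\beta.$$
Multiply $U_{ij}$ and $V_{ij}$ by $\sqrt{1+s}$. The local factors move in the direction $k$ with $k_i=H_j\psi_i$ and all other components zero. Stationarity gives
$$0=DL[k]+2\nu_{ij}^2\langle A_{ij}-H_j,A_{ij}\rangle+\beta P_{ij}.$$
Apply Lemma 3, (11), and the bounds $\|A_{ij}\|_F\le P_{ij}$ and $e_{ij}\nu_{ij}\le\sqrt\Gamma$. This yields
$$\beta P_{ij}\le K\bigl(\|h\|+z+\sqrt\Gamma\bigr)\nu_{ij}P_{ij}\le K\eta\,\beta P_{ij}.$$
Since $K\eta<1$, we conclude that $P_{ij}=0$. ∎

**Theorem 10 (Exact Recovery).** There is an absolute constant $c_0$ with the following property. Let $p\ge\rho>0$ be faithful to $G$, with $I_{ij}\ge\delta$ on every moral edge, where $0<\delta\le1$. Put $\eta=(\rho/(md)^m)^{c_0}$, and suppose that $\beta>0$ satisfies $\|\hat p-p\|_2^2/\eta\le\beta\le\eta\delta$. Then:

1. Every stationary point $\theta$ of $F$ with $F(\theta)\le F(\theta_0)$ satisfies
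$$G_{\rm eff}(\theta)=G^m,\qquad\|TN(\theta)-p\|_2^2\le K\bigl(\|\hat p-p\|_2^2+\beta^2/\delta\bigr).$$
2. The minimum of $F$ is attained, and every minimizer is such a point.
3. The gradient flow of $F$ started at $\theta_0$ converges to such a point.

*Proof.* Part 1 follows from (3), Theorems 7 and 9, and Lemmas 3 and 8.

On $\Theta_0$, the bond factors are bounded because $P\le P_0$. The local factors are bounded above and away from zero by Lemma 3. The cores are then bounded by (9). Hence $\Theta_0$ is a nonempty compact subset of the open domain of $F$. This proves part 2.

The function $F$ is real analytic, and its gradient flow from $\theta_0$ stays in $\Theta_0$. By Łojasiewicz's theorem, a gradient trajectory of a real-analytic function that stays in a compact subset of the domain converges to a stationary point (see Absil et al., 2005). This proves part 3. ∎

**Remark.** When $\hat p=p$, the theorem holds for every $0<\beta\le\eta\delta$. At each stationary point it covers, a channel is either exactly zero or has Frobenius norm at least $1/2$. Along the gradient flow, the fixed threshold $1/4$ therefore gives the correct graph after a finite time.

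## 8 Recovery from Samples

We now drop Assumption 2 and train each local factor to predict its own variable, in the spirit of pseudo-likelihood (Besag, 1975). The ansatz, $\Gamma$ and $P$ are unchanged. Reciprocity is no longer needed, because each factor has its own target.

Let $\Delta\ge1$ bound the degree of $G^m$; the choice $\Delta=m-1$ is always allowed. Given independent samples $X^1,\dots,X^n$, define
$$L_i(\psi_i)=\frac1n\sum_{t=1}^n\sum_{a\in[d_i]}\bigl(\mathbf 1\{X_i^t=a\}-\psi_i(a,X^t_{-i})\bigr)^2.$$
We minimize $F_n=\sum_iL_i+\Gamma+\beta P$ over the compact set
$$0\le N_i\le1,\qquad\sum_{j\ne i}P_{ij}\le\Delta d\qquad(i\in[m]).$$

The edge strength appropriate to this loss is
$$\gamma_{ij}=\mathbb E\sum_a\bigl(p(X_i=a\mid X_{-i})-p(X_i=a\mid X_{-\{i,j\}})\bigr)^2.$$
It is positive exactly when $I_{ij}>0$. Fix $\gamma\in(0,1]$ such that $\gamma_{ij}\ge\gamma$ whenever $j\in M_i$.

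**Theorem 11 (Recovery from Samples).** There is $\eta=\eta(d,\Delta)>0$ with the following property. Let $p$ be faithful to $G$, not necessarily positive, and let $0<\kappa\le1/2$. If
$$\frac{\log(m/\kappa)}{\eta n}\le\beta\le\eta\gamma,$$
then, with probability at least $1-\kappa$, every minimizer of $F_n$ has $G_{\rm eff}=G^m$. If sample averages are replaced by expectations, every minimizer has this property for all $0<\beta\le\eta\gamma$.

*Proof.* In this proof, $K$ depends only on $d$ and $\Delta$, and $\eta$ is chosen small in terms of these constants. Put $\ell=\Delta(2d+1)$ and $z^2=2\log(8md/\kappa)/n$, so that $z^2\le K\eta\beta$.

Let $\pi_i(x)=p(x_i\mid x_{M_i})$, taken to be uniform when $x_{M_i}$ has probability zero. This is a version of $p(x_i\mid x_{-i})$. Put $\xi_i^t(a)=\mathbf 1\{X_i^t=a\}-\pi_i(a,X^t_{-i})$. For a configuration $y$ of a set $W$, let $n_y$ count the samples with $X_W^t=y$.

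**Concentration.** With probability at least $1-\kappa$, both of the following hold.

(a) For all $i$, all $W\not\ni i$, and all $a,y$,
$$\Bigl|\sum_{t:X_W^t=y}\xi_i^t(a)\Bigr|\le z\sqrt{(|W|+1)\,n\,n_y}.$$

(b) Whenever $|W|\le\ell$ and $p(y)\ge\gamma/(4d^\ell)$, we have $n_y\ge np(y)/2$.

For (a), condition on $(X_{-i}^t)_t$ and apply Hoeffding's inequality. There are at most $(md)^k$ choices with $|W|+1=k$, and each fails with probability at most $2(\kappa/(8md))^k$. The sum over $k\ge1$ is at most $\kappa/2$. For (b), the Chernoff bound gives total failure probability at most $(md+1)^\ell\exp(-n\gamma/(32d^\ell))$. This is at most $\kappa/2$, since $n\gamma\ge\eta^{-2}\log(m/\kappa)$.

Assume (a) and (b). The optimization separates over sites, so fix a minimizer and a site $i$, and omit the subscript $i$ from the parameters. Define
$$\|f\|_n^2=\frac1n\sum_{t,a}f(a,X^t_{-i})^2,\qquad Z(f)=\frac1n\sum_{t,a}\xi^t(a)f(a,X^t_{-i}).$$
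With $h=\psi-\pi$, we have $L(\psi)-L(\pi)=\|h\|_n^2-2Z(h)$. If $f$ depends only on $x_i$ and $x_W$, and $k=|W|+1$, then (a) and Cauchy–Schwarz give
$$|Z(f)|\le z\sqrt{kd^k}\,\|f\|_n,\qquad\|f\|_n\le d^{k/2}\|f\|.\tag{12}$$

**Weak channels.** Suppose $W$ contains every $j$ with $P_j\ge1/2$. Put
$$g_W=\sum_{S\not\subseteq W}\psi^S,\qquad\sigma_W=\sum_{j\notin W\cup\{i\}}P_j.$$
Each channel outside $W$ has $e_j\ge1-P_j>1/2$. For $S\not\subseteq W$, (4) and (7) therefore give $\|\psi^S\|\le2\sqrt\Gamma\prod_{j\in S}P_j$. Also,
$$\sum_{S\not\subseteq W}\prod_{j\in S}(2dP_j)\le2d\sigma_W\prod_j(1+2dP_j)\le2d\sigma_We^{2d^2\Delta}.$$
Applying (12) to each $\psi^S$ and summing, we obtain
$$\|g_W\|_n\le K\sigma_W\sqrt\Gamma,\qquad|Z(g_W)|\le Kz\sigma_W\sqrt\Gamma.\tag{13}$$

**Comparison with the true network.** Take $W=M\cup\{j:P_j\ge1/2\}$, so that $|W|\le\ell$. Let $\varepsilon=\|h\|_n^2+\Gamma$. The function $h-g_W$ depends only on $x_i$ and $x_W$. Hence (12) and (13) give $|Z(h)|\le Kz\sqrt\varepsilon$.

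Consider the network with core $\pi$, balanced fully open channels on $M$, and zero bond factors elsewhere. It is feasible, has local factor $\pi$, and has $\Gamma=0$. Comparing objectives and applying Young's inequality gives
$$\frac\varepsilon2+\beta\sum_jP_j\le Kz^2+\beta\sum_{j\in M}(d_j-1).\tag{14}$$
In particular, $\varepsilon\le K\beta$.

**Moral channels are open.** Fix $j\in M$. We claim that every function $f$ of $x_i$ and $x_{W\setminus\{j\}}$ satisfies
$$\|\pi-f\|_n^2\ge\gamma/4.\tag{15}$$
We may assume that each vector $f(\cdot,y)$ is a probability vector, since projecting it onto the simplex can only reduce its distance to $\pi(\cdot,y)$. Conditional expectation is the best least-squares predictor, so
$$\sum_yp(y)\sum_a\bigl(\pi(a,y)-f(a,y)\bigr)^2\ge\gamma,$$
where $y$ ranges over configurations of $W$. Each inner sum is at most $2$. The configurations with $p(y)<\gamma/(4d^\ell)$ thus contribute at most $\gamma/2$. Applying (b) to the others proves (15).

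Now take $f=\Pi_j(\psi-g_W)$. Then
$$\pi-f=-h+g_W+H_j(\psi-g_W).$$
By (12), orthogonality and (8), the last term has $\|\cdot\|_n$-norm at most $K\|H_j\psi\|\le K\nu_j$. So (13) and (15) give $\sqrt\gamma/2\le K\sqrt\beta+K\nu_j$. Since $\beta\le\eta\gamma$, it follows that $\nu_j^2\ge\gamma/K$. Therefore
$$e_j^2\le K\varepsilon/\gamma\le K\eta<1,\tag{16}$$
and $A_j\ne0$.

**Non-moral channels are closed.** For $j\in M$, we have $P_j\ge\operatorname{tr}A_j\ge d_j-1-\sqrt d\,e_j$. Inserting this and (16) into (14) gives
$$\varepsilon/2+\beta\sigma_M\le Kz^2+K\beta\sqrt{\varepsilon/\gamma}.$$
Hence
$$\varepsilon+\beta\sigma_M\le K(z^2+\beta^2/\gamma)\le K\eta\beta.$$
In particular $\sigma_M<1/2$, so (13) applies with $W=M$.

Set the factors of all non-moral channels to zero, and average the core over the corresponding coordinates. The new parameters are feasible, their local factor is $\psi-g_M$, and $\Gamma$ does not increase. The penalty falls by $\beta\sigma_M$. The loss rises by at most
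$$2\|h\|_n\|g_M\|_n+\|g_M\|_n^2+2|Z(g_M)|\le K(\varepsilon+z\sqrt\varepsilon)\sigma_M\le K\eta\,\beta\sigma_M.$$
Minimality forces $\sigma_M=0$. By (3), $G_{\rm eff}=G^m$.

For the population objective, the same proof applies with $z=0$, $Z=0$, and $n_y/n$ replaced by $p(y)$. ∎

With $\beta=\eta\gamma$, the theorem requires $n\ge\eta^{-2}\gamma^{-1}\log(m/\kappa)$ samples. A standard single-edge construction (compare Santhanam and Wainwright, 2012) shows that the dependence on $m$ and $\gamma$ cannot be improved.

**Proposition 12 (Necessary Sample Size).** Let $m\ge3$ and $\gamma\le1/8$. Suppose an estimator recovers $G^m$ with probability at least $1/2$ for every positive faithful binary distribution with moral degree at most one and edge strength at least $\gamma$. Then
$$n\ge\frac1{4\gamma}\Bigl(\log\binom m2-2\log2\Bigr).$$

*Proof.* Put $t=\sqrt{2\gamma}$ and $p^{ij}(x)=2^{-m}(1+tx_ix_j)$ on $\{\pm1\}^m$. This distribution is faithful to a DAG with one edge, and its edge strength is $t^2/2=\gamma$. Its divergence from the uniform distribution is at most $t^2$. For a uniformly random pair $\{i,j\}$, Fano's inequality bounds the success probability by $(2n\gamma+\log2)/\log\binom m2$. ∎

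These distributions have different moral graphs, satisfy $I_{ij}\ge t^2/2$ by Pinsker's inequality, and lie within Euclidean distance $t$ of one another. So the tolerance $\|\hat p-p\|_2\le\eta\sqrt\delta$ in Theorem 10 also has the optimal order in $\delta$.

## 9 Limitations and Discussion

**Theoretical scope.** Our recovery theorems concern the copy ansatz and the modified objectives. Proposition 4 and Theorem 5 show that a modification is necessary, though not that ours is the only possible one. Theorem 10 reconstructs the joint distribution, with constants at least exponential in $m$. Theorem 11 has constants independent of $m$, but fits conditional distributions and uses a degree bound. We have not optimized constants or run experiments.

**Non-convexity.** Theorem 10 makes no claim about stationary points above the level $F(\theta_0)$, and gives no rate for the gradient flow. Theorem 11 concerns global minimizers.

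**Computational cost.** The cores have $|\mathcal X|$ entries. We do not claim a polynomial-time algorithm.

**Relation to existing methods.** The term $\Gamma+\beta P$ resembles the phase-field penalty of Ambrosio and Tortorelli (1990), in which an auxiliary variable switches off a smoothness cost at a fixed price. Stern and Tettenhorst (2019) give a related least-squares description of the Shapley value. Variable selection guarantees at stationary points are known for other non-convex objectives (Loh and Wainwright, 2017; Liu and Ruan, 2020). Logarithmic sample complexity is familiar from the neighborhood methods of Section 1. The contribution of Theorem 11 is to attain it through exact zeros of continuously parameterized bonds, with no positivity or incoherence condition.

## 10 Conclusions

Once the local tensors have copy legs and the two gauge freedoms are fixed, a nuclear-norm-regularized FCTN recovers the moral graph of every positive faithful distribution. Recovery is exact at nonzero error, holds at every stationary point no worse than the fully connected fit, and is reached by gradient flow. With a conditional loss, faithfulness alone suffices, and the sample size is optimal in the number of variables and the edge strength.

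It remains open whether the joint reconstruction objective can achieve logarithmic sample complexity, and whether compressed cores allow efficient training with the same guarantees.

## References

- P.-A. Absil, R. Mahony and B. Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization* 16.
- L. Ambrosio and V. M. Tortorelli (1990). Approximation of functionals depending on jumps by elliptic functionals via Γ-convergence. *Communications on Pure and Applied Mathematics* 43.
- J. Besag (1975). Statistical analysis of non-lattice data. *The Statistician* 24.
- J. D. Biamonte, S. R. Clark and D. Jaksch (2011). Categorical tensor network states. *AIP Advances* 1. arXiv:1012.0531.
- G. Bresler, E. Mossel and A. Sly (2013). Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM Journal on Computing* 42. arXiv:0712.1402.
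- I. Glasser, N. Pancotti and J. I. Cirac (2018). From probabilistic graphical models to generalized tensor networks for supervised learning. arXiv:1806.05964.
- L. Hamilton, F. Koehler and A. Moitra (2017). Information theoretic properties of Markov random fields, and their algorithmic applications. arXiv:1705.11107.
- A. Klivans and R. Meka (2017). Learning graphical models using multiplicative weights. *FOCS*.
- S. L. Lauritzen (1996). *Graphical Models*. Oxford University Press.
- F. Leonardi, R. R. S. Carvalho and I. M. Frondana (2019). Structure recovery for partially observed discrete Markov random fields on graphs under not necessarily positive distributions. arXiv:1911.12198.
- K. Liu and F. Ruan (2020). A self-penalizing objective function for scalable interaction detection. arXiv:2011.12215.
- P.-L. Loh and M. J. Wainwright (2017). Support recovery without incoherence: a case for nonconvex regularization. *Annals of Statistics* 45.
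- R. B. Myerson (1980). Conference structures and fair allocation rules. *International Journal of Game Theory* 9.
- P. Ravikumar, M. J. Wainwright and J. D. Lafferty (2010). High-dimensional Ising model selection using ℓ₁-regularized logistic regression. *Annals of Statistics* 38.
- B. Recht, M. Fazel and P. A. Parrilo (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review* 52.
- N. P. Santhanam and M. J. Wainwright (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory* 58.
- A. Stern and A. Tettenhorst (2019). Hodge decomposition and the Shapley value of a cooperative game. *Games and Economic Behavior* 113. arXiv:1709.08318.
- Á. Troyano Olivas, C.-H. F. Fung, H. H. Brunner, M. Peev and V. Martin (2026). Tensor network moral graph recovery of discrete probability distributions. arXiv:2609.09258.
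- Y.-B. Zheng, X.-L. Zhao, J. Zeng, C. Li, Q. Zhao, H.-C. Li and T.-Z. Huang (2024). SVDinsTN: a tensor network paradigm for efficient structure search from regularized modeling perspective. *CVPR*. arXiv:2305.14912.
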